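# Piecewise Approximate Testing and Its Relationship to VC-Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate test set for a concept is a finite set of examples that rules out every concept whose error exceeds a given bound. Even for classes of finite VC-dimension, the size of these sets may grow without limit as the error bound shrinks. We ask whether this growth can always be removed by dividing the class into pieces, and we show that it can. Under any probability distribution, every class of VC-dimension $d$ is a countable union of classes in which $2d$ test points suffice for every concept and every error bound. The number $2d$ is optimal, and finitely many pieces are not always enough. For Borel classes the test sets can also be made two-sided. We then prove that a typical concept, in the sense of Baire category, can be tested against the whole class using a fixed finite set together with $O(d^2)$ points that depend on the error bound. This order is optimal as well.

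## 1 Introduction

Testing asks how many examples are needed to confirm that an object behaves as intended. In Romanik's model of approximate testing [Rom97], a test set for a target concept must expose every concept of the class that differs from the target with probability greater than $\epsilon$. A class is $k$-testable if $k$ points suffice, however small $\epsilon$ is. Well-behaved classes of finite VC-dimension always have test sets, but they need not be $k$-testable for any $k$. The standard example is the class of unions of one or two intervals [RS94, Rom97]. Yet single intervals form a $k$-testable class, and so do unions of exactly two intervals. The difficulty arises only when these two easy classes are mixed.

We ask whether mixing is the only reason that a class of finite VC-dimension can fail to be $k$-testable. The answer is yes, provided that countably many classes may be mixed. Every class of VC-dimension $d$ is a countable union of $2d$-testable classes. The same bound holds whenever the class produces $O(n^d)$ labelings of $n$ points, so it also covers geometric classes with $d$ real parameters.

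The closest earlier result concerns active learning. Balcan, Hanneke and Wortman Vaughan [BHV10] divide a class of finite VC-dimension into countably many subclasses, each of which can be learned with $o(1/\epsilon)$ label requests. They also show that no better rate holds in general, even in VC-dimension one. The idea of a countable decomposition is theirs. Our result shows that when the examples are chosen by a tester who knows the target, the cost in each piece falls from $o(1/\epsilon)$ to the constant $2d$.

Testing is also related to teaching [GK95]. Every finite class of VC-dimension $d$ contains a concept that can be taught with $O(d^2)$ examples [HWLW17], and recent preprints show that no linear bound is possible [Ref26, Qua26]. For infinite classes that are closed under pointwise limits, Bays, Kaplan and Simon [BKS21] find a concept whose labels on any finite set are forced by $2^{d+1}(d-2)+d+4$ examples. They deduce that the concepts with some finite bound of this kind are dense. These results find particular easy concepts, whereas our decomposition covers every concept with a linear bound. Over a countable domain it also improves "dense" to "comeager" in [BKS21], with only $2d$ of the examples depending on the required precision. It does not bound the number of remaining examples, so it does not imply their numerical bound.

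Section 2 defines piecewise testability, and Section 3 gives examples that limit what can be proved. Section 4 proves the decomposition theorem. In Section 5 we show that the pieces of a Borel class can be made two-sided testable with the same number of points. In Section 6 we apply the decomposition to typical concepts, first with respect to a prior distribution and then with respect to category. Section 7 lists open problems.

## 2 Piecewise Testing

Let $P$ be a probability measure on a set $X$. A *concept class* $Q$ is a family of measurable subsets of $X$. We identify each concept with its indicator function and write $\rho(q,r)=P(q\triangle r)$. Two concepts are *consistent* on $t\subseteq X$ if $q|_t=r|_t$.

**Definition** [Rom97]. Let $F\subseteq Q$ and $q\in F$. A finite set $t\subseteq X$ is a *test set for $q$ in $F$ with error bound $\epsilon$* if $\rho(q,r)\le\epsilon$ for every $r\in F$ that is consistent with $q$ on $t$. It is *two-sided* if there is also an $e>0$ such that $\rho(q,r)\ge e$ for every $r\in F$ that is inconsistent with $q$ on $t$. It is *generic* for $F$ if it is a test set for every $q\in F$. The class $F$ is *$k$-testable* if every $q\in F$ has, for every $\epsilon>0$, a test set in $F$ with at most $k$ points.

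If these small test sets can all be chosen two-sided, we call $F$ *two-sided $k$-testable*. We study only the existence of test sets, and omit the requirement in [Rom97] that an algorithm produce them.

**Definition.** $Q$ is *piecewise $k$-testable* if it is the union of countably many $k$-testable classes, called its *pieces*. *Piecewise two-sided $k$-testable* classes are defined in the same way.

The pieces must be chosen once, for all error bounds. A subclass of a $k$-testable class is $k$-testable, so the pieces can always be made disjoint.

**Definition.** Let $\Pi_Q(n)$ be the largest number of distinct restrictions of concepts in $Q$ to a set of at most $n$ points. For a positive integer $d$, the class $Q$ has *degree $d$* if $\Pi_Q(n)=O(n^d)$.

A class of VC-dimension at most $d$ has degree $d$ [Sau72], and a class of finite degree has finite VC-dimension. A class defined by a fixed Boolean combination of polynomial inequalities with $d$ real parameters also has degree $d$ (see [GJ95]), although its VC-dimension may be much larger.

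**Definition.** $Q$ is a *Borel class* if $Q=\{q_\theta\mid\theta\in\Theta\}$, where $X$ and $\Theta$ are standard Borel spaces and $\{(\theta,x)\mid x\in q_\theta\}$ is a Borel set.

The following is the uniform law of large numbers, applied to the sets $q\triangle r$.

**Theorem 2.1** ([VC71]; see [Pol84, Chapter II and Appendix C]) *Let $Q$ have finite degree and be either countable or Borel. Draw $x_1,x_2,\dots$ independently from $P$. With probability one, for every $\epsilon>0$ some initial segment of the sequence is a generic test set for $Q$ with error bound $\epsilon$.*

The definitions of test sets and testability make sense for any pseudometric $\rho$ on a family of subsets of $X$, and we will need this generality.

**Definition.** A pseudometric on $Q$ is *admissible* if every countable subclass of $Q$ has a generic test set for every error bound.

By Theorem 2.1, $P(q\triangle r)$ is admissible for every class of finite degree. An admissible pseudometric is totally bounded. Otherwise there would be infinitely many concepts at pairwise distances greater than some $\epsilon$, and on any finite set two of them would be consistent.

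## 3 Examples

Our first example gives the lower bound of $2d$ points.

**Example 3.1** *Let $X=\{1,\dots,p\}\times[0,1]$ with the uniform distribution. Class $T_p$ consists of the concepts $q_\theta=\bigcup_{i}\{i\}\times[0,\theta_i]$ for $\theta\in[0,1]^p$.*

**Proposition 3.1** *$T_p$ has VC-dimension $p$ and is not piecewise $(2p-1)$-testable.*

**Proof:** The midpoints of the $p$ segments are shattered, and two points on one segment are not.

Suppose that countably many pieces cover $T_p$. By the Baire category theorem, the parameters of some piece $F$ are dense in an open box $B\subseteq(0,1)^p$. Choose $q_\theta\in F$ and $\delta>0$ with $\theta+[-2\delta,2\delta]^p\subseteq B$.

A set $t$ of fewer than $2p$ points has at most one point on some segment $i$. The parameters $\theta'$ for which $q_{\theta'}$ is consistent with $q_\theta$ on $t$ form a product of intervals of positive length that contains $\theta$. Its $i$th factor contains $[\theta_i-2\delta,\theta_i]$ or $[\theta_i,\theta_i+2\delta]$. The product therefore contains a nonempty open subset of $B$ on which $|\theta_i'-\theta_i|>\delta$. Some concept of $F$ has its parameter there, so $t$ is not a test set for $q_\theta$ in $F$ with error bound $\delta/p$. $\square$

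The next example shows why infinitely many pieces must be allowed.

**Example 3.2** *Let $X$ be the set of finite sequences of positive integers, and let $P$ give every sequence positive probability. Class $H$ consists of the concepts $q_s=\{x\mid x\text{ is a prefix of }s\}$ for $s\in X$.*

**Proposition 3.2** *$H$ has VC-dimension one, and it is not a finite union of $k$-testable classes for any $k$.*

**Proof:** If $x$ is a prefix of $y$, no concept contains $y$ without $x$. If neither is a prefix of the other, no concept contains both. Thus no pair is shattered.

Suppose that $F_1,\dots,F_m$ cover $H$. For some piece $F$ and some sequence $s_0$, every extension of $s_0$ has an extension $s$ with $q_s\in F$. Otherwise we could extend a sequence $m$ times, excluding one piece each time, and reach a concept that lies in no piece.

Fix $q_s\in F$ with $s$ extending $s_0$. For $n=1,\dots,k+1$, choose $q_{s_n}\in F$ such that $s_n$ begins with $s$ followed by $n$. The sets $q_{s_n}\triangle q_s$ are disjoint and have positive probability. For small $\epsilon$, a test set for $q_s$ in $F$ must meet all $k+1$ of them. $\square$

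Finally, the existence of generic test sets cannot replace a bound on the dimension.

**Example 3.3** *Let $X$ be the positive integers with $P(n)=2^{-n}$. Class $U$ consists of all subsets of $X$.*

**Proposition 3.3** *$U$ has generic two-sided test sets for every error bound, but it is not piecewise $k$-testable for any $k$.*

**Proof:** The set $\{1,\dots,n\}$ is generic and two-sided with error bound $2^{-n}$. In any countable cover of $U$, some piece $F$ is dense, in the product topology, in a set of concepts defined by fixing the labels of $1,\dots,m$. Take $q\in F$ with these labels. A set $t$ of at most $k$ points omits one of $m+1,\dots,m+k+1$, and some $r\in F$ differs from $q$ there while being consistent with $q$ on $t$. Then $\rho(q,r)\ge2^{-(m+k+1)}$. $\square$

## 4 Piecewise Testability and Dimension

We prove the decomposition theorem in three steps. A class that is not piecewise $2d$-testable contains an infinite chain of subclasses, each hard to test within the preceding one. From this chain we extract $d+1$ sequences of points on which concepts can change their labels independently. These sequences force $\Pi_Q(n)$ to grow at least as fast as $n^{d+1}$. Throughout this section, $\rho$ is an admissible pseudometric on $Q$.

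**Lemma 4.1** *If $Q$ is not piecewise $k$-testable, then there are nonempty classes $Q=F_0\supseteq F_1\supseteq\cdots$ and numbers $\epsilon_i>0$ such that the following holds for each $i\ge1$.*

$(*)$ *For every $q\in F_i$ and every set $t$ of at most $k$ points, some $r\in F_{i-1}$ is consistent with $q$ on $t$ and has distance greater than $\epsilon_i$ from every member of $F_i$.*

**Proof:** Call a subclass *large* if it is not piecewise $k$-testable. If a large class is a countable union of subclasses, then one of them is large.

Suppose that $F_{i-1}$ is large. The concepts that have test sets of size at most $k$ in $F_{i-1}$ for all error bounds form a $k$-testable class. Hence there is a rational $\epsilon_i>0$ such that the concepts with no such test set for the error bound $2\epsilon_i$ form a large class. Divide this class into finitely many parts of diameter at most $\epsilon_i$, and let $F_i$ be a large part.

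Given $q\in F_i$ and $t$, there is an $r\in F_{i-1}$ consistent with $q$ on $t$ such that $\rho(q,r)>2\epsilon_i$. The triangle inequality gives $(*)$. $\square$

The next definition is a variant of the patterns that Guingona and Hill [GH15] use to measure the dimension of a first-order theory.

**Definition.** A *ladder with $j$ rows* consists of an infinite set $I$ of positive integers and labeled points $(x_i^s,b_i^s)\in X\times\{0,1\}$, for $i\in I$ and $1\le s\le j$, with the following property. For every tuple
$$u=(i_1<i_1'<i_2<i_2'<\dots<i_j<i_j')$$
from $I$, there is a *witness* $r_u\in Q$ such that
$$r_u(x^s_{i_s})=b^s_{i_s}\quad\text{and}\quad r_u(x^s_{i_s'})\ne b^s_{i_s'}\qquad(1\le s\le j).\tag{1}$$

The points need not be distinct. A ladder remains a ladder when $I$ is replaced by an infinite subset. We write $i<u$ if $i$ is smaller than every entry of $u$.

**Lemma 4.2** *If $Q$ is not piecewise $2d$-testable, then it has a ladder with $d+1$ rows.*

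**Proof:** Take the chain of Lemma 4.1 with $k=2d$. We add one row at a time, keeping the property that each witness $r_u$ lies in $F_{\min u}$. We begin with no rows and with $I$ the set of all positive integers. At that stage the only tuple $u$ is the empty one.

Suppose that we have $j\le d$ rows. For each $i<u$ from $I$, the witness $r_u$ lies in $F_i$. (When $j=0$, use any member of $F_i$ in its place.) Condition (1) involves at most $2d$ points. By $(*)$, there is a concept
$$r_{i,u}\in F_{i-1}$$
that satisfies (1) and has distance greater than $\epsilon_i$ from every member of $F_i$.

All the concepts $r_{i,u}$ together form a countable class. For each $i$, let $S_i$ be a generic test set for this class with error bound $\epsilon_i$.

We now thin out $I$. Select its least element $i$. Color each $2j$-tuple $u$ of larger elements by $r_{i,u}|_{S_i}$, and each $(2j+1)$-tuple $(i',u)$ of larger elements by $r_{i',u}|_{S_i}$. There are finitely many colors, so by Ramsey's theorem both colorings are constant on some infinite set of larger elements. Repeat the procedure inside that set. The selected elements form an infinite set $I'$. For each $i\in I'$ there are labelings $\alpha_i,\beta_i$ of $S_i$ such that, for indices from $I'$,
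$$r_{i,u}|_{S_i}=\alpha_i\quad(i<u),\qquad\qquad r_{i',u}|_{S_i}=\beta_i\quad(i<i'<u).$$

If $i<i'<u$, then $r_{i',u}\in F_{i'-1}\subseteq F_i$, so $\rho(r_{i,u},r_{i',u})>\epsilon_i$. Since $S_i$ is generic, $\alpha_i\ne\beta_i$. Choose $x_i\in S_i$ at which they differ, and put $b_i=\beta_i(x_i)$.

For $i<i'<u$ from $I'$, the concept $r_{i',u}$ lies in $F_i$ and satisfies (1). Moreover,
$$r_{i',u}(x_i)=\beta_i(x_i)=b_i,\qquad r_{i',u}(x_{i'})=\alpha_{i'}(x_{i'})\ne b_{i'}.$$
Thus $(x_i,b_i)_{i\in I'}$ can be added as a new first row, with $r_{i',u}$ as the witness for $(i,i',u)$. $\square$

The following counting argument is standard in model theory, where it relates alternation along indiscernible sequences to VC-density (see [Sim15, ADHMS16]). We include it for completeness.

**Lemma 4.3** *Let $Q$ have VC-dimension at most $v$, where $v\ge1$. If $Q$ has a ladder with $j$ rows, then $\Pi_Q(2jn)\ge(n/v)^j$ for all $n$.*

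**Proof:** Say that a concept $r$ *reads* $0$ at position $i$ of row $s$ if $r(x_i^s)=b_i^s$, and reads $1$ otherwise. On any $v+1$ positions of a row, some binary word is read by no concept. By Ramsey's theorem we may thin out $I$ so that, in each row, one word is missing on all increasing $(v+1)$-tuples of positions. Every word of length $v+1$ is a subsequence of $(01)^{v+1}$. Hence no concept reads $(01)^{v+1}$ along increasing positions of a row.

Group the first $2jn$ elements of $I$ into $jn$ consecutive pairs. Assign the first $n$ pairs to row 1, the next $n$ to row 2, and so on. Let $S$ be the set of corresponding points, so that $|S|\le2jn$.

There are $n^j$ ways to choose one pair for each row. For each choice, a witness reads $01$ on all the chosen pairs. A single concept reads $01$ on at most $v$ pairs in each row, so its restriction to $S$ serves at most $v^j$ choices. There are therefore at least $(n/v)^j$ restrictions to $S$. $\square$

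**Theorem 4.1** *A class of degree $d$ is piecewise $2d$-testable with respect to every admissible pseudometric. In particular, every class of VC-dimension $d$ is piecewise $2d$-testable with respect to every probability measure. For no $d\ge1$ can $2d$ be replaced by $2d-1$.*

**Proof:** If $Q$ is not piecewise $2d$-testable, then Lemmas 4.2 and 4.3 give $\Pi_Q(n)=\Omega(n^{d+1})$, so $Q$ does not have degree $d$. The last assertion is Proposition 3.1. $\square$

This theorem requires only that the individual concepts be measurable. That assumption is too weak to make a class of finite VC-dimension testable as a whole. For example, give the first uncountable ordinal $\omega_1$ the measure that is $0$ on countable sets and $1$ on their complements. In the class consisting of the empty set and all final segments, the empty set has no test set with $\epsilon<1$.

On a countable domain, one decomposition serves all distributions.

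**Corollary 4.1** *A class of degree $d$ on a countable set is a countable union of classes, each of which is $2d$-testable with respect to every distribution.*

**Proof:** Apply Theorem 4.1 to a distribution $P_0$ that is positive at every point. Given $P$ and $\epsilon$, choose a nonempty finite set $A$ with $P(A)\ge1-\epsilon$. A test set whose $P_0$-error bound is less than $\min_{x\in A}P_0(x)$ forces consistency on $A$. $\square$

## 5 Two-Sided Test Sets

The $k$-testable classes and the two-sided testable classes are incomparable in general [Rom97]. In this section we show that the pieces of a Borel class of finite degree can be placed in both families at once.

### 5.1 Restriction to a Countable Domain

Let $Q$ be a Borel class of degree $d$. Identify concepts at distance zero, and let $Y$ be the completion of the resulting metric space. Since $Q$ is totally bounded, $Y$ is compact. We write $[q]$ for the point of $Y$ determined by $q$.

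For a countable set $D$, topological terms applied to subsets of $\{0,1\}^D$ always refer to the product topology. We use standard facts about Borel and analytic sets from [Kec95].

The next lemma finds a countable domain on which concepts at distance zero, and limits of nearby concepts, can disagree at only a few points. The set $E$ in its proof is a relative of Hanneke's shatter core [Han12]. The division into $4d+1$ parts will be used only in Section 6.2.

**Lemma 5.1** *There are countable sets $D_1,\dots,D_{4d+1}\subseteq X$ with the following properties, where $D$ is their union and $Z$ is the closure of $\{q|_D\mid q\in Q\}$.*

*(a) There is a continuous map $\pi$ from $Z$ onto $Y$ with $\pi(q|_D)=[q]$. For each $i$, $\pi(z)$ is a continuous function of $z|_{D_i}$ alone.*

*(b) If $\pi(z)=\pi(z')$, then $z\triangle z'$ has at most $2d$ points and meets at most $2d$ of the sets $D_i$.*

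**Proof:** Put $m=2d+1$. Let $E\subseteq X^m$ consist of the tuples for which, for every $\delta>0$, some set $q\triangle r$ with $q,r\in Q$ and $\rho(q,r)<\delta$ contains all the entries. This set is analytic, and hence measurable for the completion of $P^m$. We first show that $P^m(E)=0$.

Draw $y_1,\dots,y_n$ independently. For an $m$-element set $J\subseteq\{1,\dots,n\}$, let $G_J$ be the analytic event that $J=\{l\mid y_l\in q\triangle r\}$ for some $q,r\in Q$. Fix a value of $(y_l)_{l\in J}$ in $E$. A set $q\triangle r$ that contains these points and has probability less than $\delta$ misses the other $n-m$ points with probability at least $1-n\delta$. Since $\delta$ is arbitrary, $G_J$ has conditional probability one. By Fubini's theorem, $G_J$ has probability at least $P^m(E)$.

At most $\Pi_Q(n)^2$ of the events $G_J$ occur together. Therefore
$$\binom nm P^m(E)\le\Pi_Q(n)^2=O(n^{m-1}),$$
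and letting $n$ grow gives $P^m(E)=0$.

Now draw $4d+1$ independent infinite samples from $P$. With probability one, each satisfies the conclusion of Theorem 2.1, and no $m$ different draws form a tuple in $E$. Fix such samples, and let $D_i$ be the set of points in the $i$th.

Each $D_i$ contains a generic test set for every error bound. Thus $q|_D\mapsto[q]$ is well defined and uniformly continuous, and it extends to a continuous map $\pi$ on $Z$. Its image is compact and dense, so it is $Y$. If $z$ and $z'$ agree on a generic test set with error bound $\epsilon$, then passing to limits gives $\rho(\pi(z),\pi(z'))\le\epsilon$. This proves (a).

For (b), choose concepts with $q_n|_D\to z$ and $r_n|_D\to z'$. Then $\rho(q_n,r_n)\to0$, and every finite subset of $z\triangle z'$ lies in $q_n\triangle r_n$ for large $n$. So every $m$-tuple from $z\triangle z'$ is in $E$. At most $2d$ draws can therefore have landed in $z\triangle z'$, which gives both bounds. $\square$

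We regard $Z$ as a concept class on $D$, with the pseudometric $\rho(z,z')=\rho(\pi(z),\pi(z'))$. Taking a closure creates no new restrictions to finite sets, so $Z$ has degree $d$. A continuous pseudometric on a closed class over a countable domain is admissible, by uniform continuity. Theorem 4.1 therefore applies to $Z$.

**Lemma 5.2** *Let $W$ be a closed class over a countable domain, with a continuous pseudometric, and let $A\subseteq W$ be $k$-testable. Every test set for $w\in A$ in $A$ is also a test set for $w$ in $\overline A$, with the same error bound. Moreover, $A$ is contained in a $k$-testable Borel subset of $W$.*

**Proof:** A *cylinder*, obtained by fixing the labels of finitely many points, is both open and closed. Its intersection with $\overline A$ is therefore the closure of its intersection with $A$. The first assertion follows by continuity.

Let $O_n$ be the union of the sets $V\cap\overline A$ of diameter at most $1/n$, where $V$ ranges over cylinders that fix at most $k$ labels. Then $\bigcap_nO_n$ is Borel and $k$-testable. It contains $A$ by the first assertion. $\square$

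### 5.2 Obtaining an Error Margin

**Definition.** A set $B\subseteq Z$ *has margins* if, for every $z\in B$ and $x\in D$, there is an $e>0$ such that $\rho(z,z')\ge e$ for all $z'\in B$ with $z'(x)\ne z(x)$.

In such a class every test set is two-sided, since we may take the least $e$ over its points.

**Lemma 5.3** *$Z$ is a countable union of Borel sets that have margins.*

**Proof:** For a closed set $C\subseteq Z$, let $C^*$ consist of those $z\in C$ for which no other member of $C$ has the same image under $\pi$. Then $C^*$ has margins. Indeed, if $z_n\in C$, $\rho(z,z_n)\to0$ and $z_n(x)\ne z(x)$, then a subsequence of $(z_n)$ converges to a second member of $C$ with image $\pi(z)$.

For a nonempty finite set $\Delta\subseteq D$ and a labeling $\sigma$ of $\Delta$, define
$$C(\Delta,\sigma)=\{z\in C\mid z|_\Delta=\sigma,\ \ z\triangle\Delta\in C,\ \ \pi(z\triangle\Delta)=\pi(z)\}.$$
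These are countably many closed sets. By Lemma 5.1(b) their union is $C\setminus C^*$, so $C^*$ is Borel.

Start with $C=Z$, set aside $C^*$, and repeat the construction inside each $C(\Delta,\sigma)$. It suffices to show that nothing remains after $2d+1$ rounds.

Suppose that $C_0=Z$, that $C_i=C_{i-1}(\Delta_i,\sigma_i)$ for $1\le i\le m$, and that $z\in C_m$. If $i<j$, then both $z$ and $z\triangle\Delta_j$ lie in $C_{j-1}\subseteq C_i$, so they agree on $\Delta_i$. The sets $\Delta_i$ are therefore pairwise disjoint. Now
$$z\triangle\Delta_m\in C_{m-1},\qquad z\triangle\Delta_m\triangle\Delta_{m-1}\in C_{m-2},\qquad\dots,\qquad z\triangle\Delta_m\triangle\cdots\triangle\Delta_1\in C_0,$$
and all these concepts have image $\pi(z)$. The last differs from $z$ in at least $m$ points. By Lemma 5.1(b), $m\le2d$. $\square$

**Theorem 5.1** *Every Borel class of degree $d$ is piecewise two-sided $2d$-testable. The pieces can be given by Borel sets of parameters.*

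**Proof:** By Theorem 4.1 and Lemma 5.2, $Z$ is a countable union of $2d$-testable Borel sets. Intersect them with the sets of Lemma 5.3, and make the intersections disjoint. This partitions $Z$ into countably many Borel sets $Z_n$, each two-sided $2d$-testable.

Put $Q_n=\{q\in Q\mid q|_D\in Z_n\}$. Restriction to $D$ preserves distances and the labels of all the test points used, so $Q_n$ is two-sided $2d$-testable. Its parameter set is Borel because $\theta\mapsto q_\theta|_D$ is a Borel map. $\square$

Unlike Theorem 4.1, this theorem needs a measurability assumption on the class.

**Example 5.1** *Let $X=\omega_1\times[0,1]$, with the product of the measure on $\omega_1$ described in Section 4 and the uniform distribution. Choose distinct numbers $\theta_\alpha\in(0,1)$ for $\alpha<\omega_1$. Class $L$ consists of the concepts $q_\alpha=[\alpha,\omega_1)\times[0,\theta_\alpha]$.*

**Proposition 5.1** *$L$ has degree two, but it is not piecewise two-sided $k$-testable for any $k$.*

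**Proof:** A concept is determined by two thresholds, so $\Pi_L(n)\le(n+1)^2$. Also $\rho(q_\alpha,q_\beta)=|\theta_\alpha-\theta_\beta|$.

Any countable cover has an uncountable piece $F$. For all but countably many $q_\alpha\in F$, every ball about $q_\alpha$ contains uncountably many members of $F$. Take two such concepts, and let $q_\alpha$ be the one with the larger value of $\theta$. Then there is a $q_\beta\in F$ with $\beta>\alpha$ and $\theta_\beta<\theta_\alpha$, so that $q_\beta\subseteq q_\alpha$.

A test set for $q_\alpha$ in $F$ with error bound less than $\theta_\alpha-\theta_\beta$ must therefore contain a point $(\gamma,y)\in q_\alpha$. Every $q_\xi$ with $\xi>\gamma$ is inconsistent with $q_\alpha$ at that point, and such members of $F$ come arbitrarily close to $q_\alpha$. The test set is not two-sided. $\square$

## 6 Testing Typical Concepts

So far the tested concept has been assumed to lie in the same piece as the target. We now remove this assumption, at the price of excluding a small set of concepts. Throughout this section $Q$ is a Borel class of degree $d$, and we keep the notation of Section 5.

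### 6.1 Prior Distributions

The first result says that $Q$ becomes $k$-testable for some $k$ after an arbitrarily small fraction of it is discarded.

**Theorem 6.1** *Let $\mu$ be a probability measure on $\Theta$, and let $\eta>0$. There are a Borel set $\Theta'$ with $\mu(\Theta')>1-\eta$ and a finite set $S\subseteq X$ with the following property. In the class $\{q_\theta\mid\theta\in\Theta'\}$, every concept has, for every error bound, a test set $S\cup t$ with $|t|\le2d$.*

**Proof:** Transfer $\mu$ to $Z$ by the map $\theta\mapsto q_\theta|_D$, and take the Borel partition $(Z_n)$ from the proof of Theorem 5.1. By inner regularity, there are finitely many compact sets $K_n\subseteq Z_n$ of total measure greater than $1-\eta$. Let $\Theta'$ be the preimage of their union.

Since the $K_n$ are compact and disjoint, there is a finite $S\subseteq D$ on which members of different $K_n$ are always inconsistent. For a target whose restriction lies in $K_n$, add to $S$ a test set of size at most $2d$ in $Z_n$. $\square$

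### 6.2 Baire Category

We next allow the tested concept to be any member of $Q$, and restrict only the target. A set is *meager* if it is contained in a countable union of closed nowhere dense sets, and its complement is then *comeager*. The following lemma gives the comeager version of the density theorem of [BKS21] mentioned in the introduction.

**Lemma 6.1** *Let $W$ be a closed class of degree $d$ over a countable domain, with a continuous pseudometric. For every $w$ outside a meager subset of $W$, there is a finite set $S$ such that $w$ has, for every error bound, a test set $S\cup t$ in $W$ with $|t|\le2d$.*

**Proof:** Write $W=\bigcup_nA_n$ with each $A_n$ $2d$-testable. The boundaries of the sets $\overline{A_n}$ in $W$ are closed and nowhere dense. Let $w$ lie on none of them, and choose $n$ with $w\in A_n$. Then $w$ is in the interior of $\overline{A_n}$. So there is a finite $S$ such that every member of $W$ consistent with $w$ on $S$ lies in $\overline{A_n}$. By Lemma 5.2, a test set $t$ for $w$ in $A_n$ completes $S$ to a test set in $W$. $\square$

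To return from $Z$ to $Q$, we must handle concepts that disagree on test points despite having distance zero. Lemma 5.1(b) limits the number of such disagreements, so it is enough to repeat the test.

**Theorem 6.2** *There is a meager set $N\subseteq Y$ with the following property. For every $q\in Q$ with $[q]\notin N$, there is a finite set $S$ such that $q$ has, for every error bound, a test set $S\cup t$ in $Q$ with $|t|\le2d(2d+1)$.*

**Proof:** By compactness and Zorn's lemma, there is a minimal closed set $Z'\subseteq Z$ with $\pi(Z')=Y$. Let $W_i=\{z|_{D_i}\mid z\in Z'\}$, a closed class of degree $d$. By Lemma 5.1(a), $\pi$ induces a continuous map $\pi_i$ from $W_i$ onto $Y$. No proper closed subset of $W_i$ is mapped onto $Y$, since its preimage in $Z'$ would contradict minimality.

Such a map sends closed nowhere dense sets to closed nowhere dense sets. To see this, let $C\subseteq W_i$ be closed, and suppose that the compact set $\pi_i(C)$ contains a nonempty open set $V$. The closed set $C\cup\pi_i^{-1}(Y\setminus V)$ is mapped onto $Y$, so it equals $W_i$. Hence $C$ contains the nonempty open set $\pi_i^{-1}(V)$.

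Apply Lemma 6.1 to each $W_i$, with the pseudometric induced by $\pi_i$. Let $N$ be the union of the images in $Y$ of the exceptional sets. By the previous paragraph, $N$ is meager.

Let $[q]\notin N$, and choose $z\in Z'$ with $\pi(z)=[q]$. No restriction $z|_{D_i}$ is exceptional. Thus there are finite sets $S_i\subseteq D_i$ such that, for every $\epsilon$, $z|_{D_i}$ has a test set $S_i\cup t_i\subseteq D_i$ in $W_i$ with $|t_i|\le2d$. By Lemma 5.1(b), there is a set $J$ of $2d+1$ indices $i$ for which $q$ and $z$ agree on all of $D_i$. Put
$$S=\bigcup_{i\in J}S_i,\qquad t=\bigcup_{i\in J}t_i.$$

Suppose that $r\in Q$ is consistent with $q$ on $S\cup t$. Choose $z'\in Z'$ with $\pi(z')=[r]$. By Lemma 5.1(b) again, $r$ and $z'$ agree on all of $D_i$ for some $i\in J$. Then $z'$, $r$, $q$ and $z$ all agree on $S_i\cup t_i$, so $\rho(q,r)=\rho(z,z')\le\epsilon$. $\square$

Call $Q$ *complete* if every point of $Y$ has the form $[q]$. This holds, for example, when $\Theta$ is compact and $\theta\mapsto[q_\theta]$ is continuous. In a complete class, the Baire category theorem shows that the targets covered by Theorem 6.2 are dense.

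The last example shows that repeating the test is necessary. It models a bounded number of the false positive errors discussed in [Rom97].

**Example 6.1** *Class $T_{p,j}$ consists of the concepts obtained by adding at most $j$ points to a concept of the class $T_p$ from Example 3.1.*

**Proposition 6.1** *$T_{p,j}$ is a complete Borel class of VC-dimension at most $p+j$. Let $\theta\in(0,1)^p$, and let $S$ be finite. For all small $\epsilon$, every test set for $q_\theta$ in $T_{p,j}$ has at least $p(j+1)$ points outside $S$.*

**Proof:** The class is Borel, with $\theta$ and the list of added points as parameters. The added points have probability zero, so $Y$ is the cube $[0,1]^p$ and the class is complete.

Given a shattered set, label its lowest point on each segment $0$ and all its other points $1$. Every point labeled $1$ must be an added point, so the set has at most $p+j$ elements.

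Choose $\delta>0$ so that each interval $[\theta_i-\delta,\theta_i+\delta]$ lies in its segment and contains no point of $S$, except possibly $\theta_i$. Let $\epsilon<\delta/p$. On segment $i$, a test set must contain a point of $(\theta_i,\theta_i+\delta]$, or we could raise the threshold by $\delta$ without detection. It must also contain $j+1$ points of $(\theta_i-\delta,\theta_i]$, or we could lower the threshold by $\delta$ and restore the lost test points as added points. At most one of these $j+2$ points lies in $S$. $\square$

Taking $p=\lceil d/2\rceil$ and $j=d-p$ shows that the bound in Theorem 6.2 cannot be reduced below $\lfloor(d+1)^2/4\rfloor$, even for classes of VC-dimension at most $d$. Its order $d^2$ is therefore optimal.

## 7 Conclusion and Open Problems

We have shown that a class of VC-dimension $d$ is a countable union of $2d$-testable classes, and that $2d$ is the exact bound. For Borel classes the pieces can also be made two-sided testable. Thus, for Borel classes of finite VC-dimension, the distinctions in the testing hierarchy of [Rom97] disappear under countable decomposition. When a typical target is tested against the whole class, the number of test points that must vary with the error bound is $\Theta(d^2)$ in the worst case.

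Several questions remain. Our pieces are obtained nonconstructively, and we do not know when both the pieces and their test sets can be computed. Theorem 5.1 gives no estimate of the error margin in terms of $\epsilon$. The constants in Theorem 6.2 and Proposition 6.1 differ by a factor of about 16. Finally, finite degree is not necessary for piecewise $k$-testability, since every countable class has the property. It would be interesting to characterize the piecewise $k$-testable Borel classes of infinite VC-dimension.
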